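\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}\newcommand{\one}{\mathbf 1}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bSig}{\boldsymbol\Sigma}

\begin{document}
\title{Least Sensitive Graphs under the Probabilistic Error Model: A Staircase Law}
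\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensitivity bounds for Graph Convolutional Neural Networks (GCNNs) depend on the spectral norm of the error in the graph shift operator (GSO). This paper asks which $N$-node graph minimizes the expectation of that norm when edges are deleted with probability $\epsilon_1$ and added with probability $\epsilon_2\le\epsilon_1$. For fixed probabilities, the minimum is asymptotic to $\kappa\sqrt{Nh}$, where $h$ is their harmonic mean and $\kappa<2$ is an explicit function of their arithmetic mean. When additions are rare, we prove a lower bound on the constant that climbs a staircase. It reaches step $k$ when $d=N\epsilon_2/(\epsilon_1+\epsilon_2)$ falls below $N^{1/k}$. The first step is exact throughout its range. The second and fourth steps are attained, at every exponent of $d$, by quotients of generalized quadrangles and hexagons. The limiting value $2$ is exact for subpolynomial $d$ above a polylogarithmic noise level. On the remaining steps, the constant is determined up to an error that is exponentially small in $k$. Graphs attaining step $k$ must have the limiting spectrum of a path with $k+1$ nodes.
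\end{abstract}
\begin{IEEEkeywords}
Sensitivity analysis, graph shift operator, structural perturbation, free convolution, generalized polygon
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{graph} convolutional neural network (GCNN) propagates features by multiplying them with a graph shift operator (GSO). An error in the graph therefore enters every layer, and its effect is usually bounded through the spectral norm of the GSO error.

Previous studies bound this effect from above for a given graph. In~\cite{gama}, the authors treat norm-bounded errors, and~\cite{kenlay} relates the error norm to the edges changed around each node. Random link losses are analyzed in~\cite{gao}, and random inputs in~\cite{zhang}. Wang, Ollila and Vorobyov~\cite{wang} adopt the model of~\cite{miettinen}, in which edges are both deleted and added at random. They bound the expected spectral norm of the error by its expected $\ell_1$ norm, and pass this bound through the network.

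Allowing both kinds of error has a consequence that the $\ell_1$ norm cannot detect. Deletions and additions have opposite signs, so on a suitable graph they can cancel. We ask how far this can go: \emph{which graph is least sensitive under the probabilistic error model, and how large is its error?} To our knowledge, this question has not been studied.

Two lines of mathematical work are closest to it. Random matrix theory describes the spectrum of a given matrix plus noise~\cite{pastur,biane,capitaine}, and gives sharp norm bounds~\cite{lehner,bbvh,bvh}. In our problem the graph is a variable, and it determines both the mean and the variances of the error. Spectral graph theory gives lower bounds of Alon--Boppana type on the nontrivial eigenvalues of regular graphs~\cite{friedman,cioaba}. Such bounds control only the mean of the error. We optimize the mean and the noise together, over all graphs.

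Our contributions are as follows.

\textit{1. Lower bound for every graph.} We prove a staircase of lower bounds on the expected GSO error, without any regularity assumption, and find the spectrum that equality forces (Theorem~\ref{thm:lower}).

\textit{2. Matching graphs.} We attain the first, second and fourth steps and the limit of the staircase (Theorem~\ref{thm:upper}). This answers the question to leading order for every fixed pair of positive error probabilities (Corollary~\ref{cor:fixed}).

\textit{3. Limit on GCNN robustness.} The same results describe the smallest worst-case sensitivity that any graph can give to a single-layer Graph Isomorphism Network (GIN) (Corollary~\ref{cor:gin}).

\textbf{Outline.} Sections~\ref{sec:pre} and~\ref{sec:prob} give the tools and the problem. Section~\ref{sec:main} states the results for the GSO, and Section~\ref{sec:gcnn} applies them to GIN. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:con} lists what remains open. The main proofs are in the appendices.

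\textbf{Notation.} We write $\one$ for the all-ones vector, $\bJ=\one\one^\top$, $\|\cdot\|$ for the spectral norm, and $\tau=N^{-1}\mathrm{tr}$. The empirical spectral distribution (ESD) of a symmetric matrix is the uniform law on its eigenvalues. The Stieltjes transform of a law $\mu$ is $g_\mu(z)=\int(z-t)^{-1}d\mu(t)$. Limits are taken as $N\to\infty$, and the error probabilities may depend on $N$.

\section{Preliminaries}\label{sec:pre}
\noindent\textbf{Paths.} For $k\ge1$, let $\bP$ be the adjacency matrix of the path on $\{0,\dots,k\}$. Its norm is $\theta_k=2\cos\frac{\pi}{k+2}$. Its spectral measure at the endpoint vector $\be_0$ is
\[
\mu_k=\frac{2}{k+2}\sum_{i=1}^{k+1}\sin^2\!\Big(\frac{i\pi}{k+2}\Big)\,\delta_{2\cos(i\pi/(k+2))}.
\]
This law is symmetric. For $j\le k$, its moment of order $2j$ is the $j$th Catalan number.

\noindent\textbf{Matrix Concentration.} Let $\bY=\bM+\bW$ be symmetric of order $N$, with $\bM$ deterministic. Suppose that $\bW$ has zero diagonal and independent centered entries above it, bounded by $L$ in modulus, and let $\sigma^2=\max_u\sum_v\Ex W_{uv}^2$. If $\sigma=O(1)$ and $L=o((\log N)^{-2})$, then
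\begin{equation}\label{eq:free}
\Ex\|\bY\|\le\max_{\pm}\inf_{\bZ\succ0}\lambda_{\max}\big(\bZ^{-1}\pm\bM+\Ex[\bW\bZ\bW]\big)+o(1).
\end{equation}
This is a special case of~\cite[Sec.~2.3.2]{bvh}, combined with Lehner's formula~\cite{lehner,bbvh}. For $\bM=\mathbf0$, taking $\bZ$ scalar gives $\Ex\|\bW\|\le2\sigma+o(1)$.

\noindent\textbf{Packings and Primes.} We use two further published results.

(F1) Fix $R\ge2$. A regular $R$-uniform hypergraph with degree $D\to\infty$ and maximum codegree $o(D)$ has a matching that covers a $1-o(1)$ fraction of its vertices~\cite{pippenger}.

(F2) For each $\delta>0$ and all sufficiently large $y\le\sqrt X$, there is a prime $q$ such that $q-1\in((1-\delta)X,X]$ has a divisor in $(y,(1+\delta)y]$~\cite[Thm.~1.6]{kouk}. Hence, whenever $t_0,m_0\to\infty$, there are integers $t\sim t_0$ and $m\sim m_0$ with $tm+1$ prime.

\noindent\textbf{Generalized Polygons.} A generalized $m$-gon of order $q$ is a system of points and lines whose incidence graph is $(q+1)$-regular, with diameter $m$ and girth $2m$. Elements at distance $m$ are \emph{opposite}. Apart from the simple eigenvalues $\pm(q+1)$, all eigenvalues of this graph have modulus at most $2\sqrt q\cos(\pi/m)$~\cite{feit}. A \emph{polarity} $\Pi$ is an involutive automorphism of the graph that exchanges points and lines. A point $o$ is \emph{absolute} if $o\in\Pi(o)$.

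(F3) For $(m,q)=(4,2^{2e+1})$ and $(6,3^{2e+1})$, there is a generalized $m$-gon of order $q$ whose lines are full lines of a projective space over $\F_q$. It has a polarity with $q^{m/2}+1$ absolute points. A group of projective linear maps of order $q^{m/2}$ acts faithfully on the polygon and commutes with the polarity. This group is a Sylow subgroup of the Suzuki or Ree group~\cite[Ch.~7]{vanm}.

\section{Problem Formulation}\label{sec:prob}
Let the GSO be the adjacency matrix $\bA$ of a simple graph on $N$ nodes, with degrees $d_v$. Independently for each pair of distinct nodes, an edge is deleted with probability $\epsilon_1\in(0,1]$, and a missing edge is added with probability $\epsilon_2\in(0,1]$. Call the result $\hat\bA$, and put $\bE=\hat\bA-\bA$. We study
\[
e^\star=\min_{\bA}\Ex\|\bE\|.
\]
Complementing the graph exchanges the two probabilities and changes the sign of $\bE$. We may therefore assume $\epsilon_2\le\epsilon_1$. Define
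\begin{gather*}
\eb=\frac{\epsilon_1+\epsilon_2}{2},\qquad h=\frac{\epsilon_1\epsilon_2}{\eb},\qquad\rho=\sqrt{Nh},\\
p=\frac{\epsilon_2}{2\eb},\qquad d=Np,\qquad\bT=\frac{\bA-p(\bJ-\bI)}{\sqrt{d(1-p)}}.
\end{gather*}
Here $p\le1/2$ is the density at which deletions and additions balance. Both $p$ and $d$ depend on the error model alone, and $\rho^2=4\eb\,d(1-p)$.

Write $\bY=\bE/\rho=\bM+\bW$ with $\bM=\Ex\bY$, and let $\Sigma_{uv}=\Ex W_{uv}^2$. Then $|W_{uv}|\le1/\rho$. Checking edges and non-edges separately gives
\begin{equation}\label{eq:decomp}
\bM=-\sqrt{\eb}\,\bT,\qquad\bSig=\frac{1-\eb}{N}(\bJ-\bI)+\frac c\rho\bM,
\end{equation}
where $c=(\epsilon_2-\epsilon_1)(1-2\eb)/(2\eb)\in[-1,1]$.

By Jensen's inequality, $\|\bM\|\le\Ex\|\bY\|$. Thus any graph with error $O(\rho)$ has a variance matrix within $O(1/\rho)$ of $(1-\eb)\bJ/N$ in norm. This is what allows us to treat all graphs at once.

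\section{Optimal Expected GSO Error}\label{sec:main}
\subsection{The Constants}
For $x\in[0,1]$, put $s=\sqrt{1-x}$ and
\begin{equation}\label{eq:kappa}
\kappa_k(x)=\max_{\phi_0^2+\dots+\phi_k^2=1}\Big\{2s\,\phi_0+2\sqrt x\sum_{j=1}^k\phi_{j-1}\phi_j\Big\}.
\end{equation}
This function is continuous, with $\kappa_k(0)=2$ and $\kappa_k(1)=\theta_k$.

\begin{lemma}\label{lem:kappa}
(i) We have
\[
\kappa_k(x)=\inf_{w>\sqrt x\theta_k}\big\{w+s^2\be_0^\top(w\bI-\sqrt x\bP)^{-1}\be_0\big\}.
\]
(ii) For $0<x<1$, the maximizer $\bphi$ is unique and positive, and $(w\bI-\sqrt x\bP)\bphi=s\be_0$ for some $w$. If also $x\le1/2$, the products $\phi_{j-1}\phi_j$ are nonincreasing in $j$.

(iii) For $x>0$, we have $2-2x^{k+1}\le\kappa_k(x)<\kappa_{k+1}(x)<2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:kappa}.\end{proof}

\subsection{Lower Bound for Every Graph}
The next lemma turns test functions on the spectrum of the mean error into lower bounds for the full error. It rests on Pastur's equation~\cite{pastur} and the subordination approach of~\cite{biane}.

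\begin{lemma}\label{lem:edge}
Suppose that $\rho\to\infty$, $\eb\to x$, $\Ex\|\bY\|\to r<\infty$, and the ESD of $\bM$ tends to $\mu$. There are real numbers $\omega_\pm$ such that, for each sign and every real $f$ with $\int f^2d\mu=1$,
\[
r\ge\int(\pm tf^2+2sf)\,d\mu+\int\frac{((\omega_\pm\mp t)f-s)^2}{2r+1}\,d\mu.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:edge}.\end{proof}

The spectrum is in turn constrained by the fact that numbers of walks are integers.

\begin{lemma}\label{lem:monic}
Suppose that $d\to\infty$, $\|\bT\|=O(1)$, and the ESD of $\bT$ tends to $\mu$. Then $\mu$ has mean $0$ and variance $1$. If $d^k=o(N)$, then $\int Q^2d\mu\ge1$ for every monic real polynomial $Q$ of degree at most $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}[Staircase bound]\label{thm:lower}
Let $Nh\to\infty$. Let $k=1$, or let $k\ge2$ be fixed with $d^k=o(N)$. Then
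\[
e^\star\ge(\kappa_k(\eb)-o(1))\sqrt{Nh}.
\]
If $\eb\to x\in(0,1)$ and a sequence of graphs has $\Ex\|\bE\|/\sqrt{Nh}\to\kappa_k(x)$, then the ESD of $\bT$ tends to $\mu_k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Graphs Attaining the Bound}
We first reduce attainment to deterministic conditions.

\begin{proposition}\label{prop:transfer}
Let $Nh/(\log N)^4\to\infty$. Suppose that $\|\bT\|\le\theta_k+o(1)$ and that, uniformly in the node $v$,
\begin{equation}\label{eq:local}
d_v\sim d,\qquad[\bT^j]_{vv}\to\int t^jd\mu_k\quad(1\le j\le2k).
\end{equation}
Then $\Ex\|\bE\|\le(\kappa_k(\eb)+o(1))\sqrt{Nh}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:transfer}.\end{proof}

\begin{theorem}[Attainment]\label{thm:upper}
Let $Nh/(\log N)^4\to\infty$.

(a) We always have $e^\star\le(2+o(1))\sqrt{Nh}$, with equality if $d=N^{o(1)}$.

(b) If $d/\sqrt N\to\infty$, then $e^\star=(\kappa_1(\eb)+o(1))\sqrt{Nh}$.

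(c) Fix $k\in\{2,4\}$, $\alpha\in[\frac1{k+1},\frac1k)$ and $\epsilon_1\in(0,1]$. There is a sequence of pairs $(N,\epsilon_2)$ with $d=N^{\alpha+o(1)}$ along which $e^\star=(\kappa_k(\eb)+o(1))\sqrt{Nh}$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:transfer}, \ref{app:dense} and~\ref{app:polygon}, respectively.\end{proof}

Maximizing~\eqref{eq:kappa} for $k=1$, with $y=\phi_1$, gives the answer for fixed probabilities.

\begin{corollary}\label{cor:fixed}
For fixed $\epsilon_1,\epsilon_2\in(0,1]$,
\[
\lim_{N\to\infty}\frac{e^\star}{\sqrt{Nh}}=2\sqrt{1-y^2}\,\big(\sqrt{1-\eb}+y\sqrt{\eb}\big)<2,
\]
where $y=(\sqrt{1+7\eb}-\sqrt{1-\eb})/(4\sqrt{\eb})$.
\end{corollary}

\noindent\textbf{Remark 1} (Comparison with the $\ell_1$ bound). For every graph, $\Ex\|\bE\|_1\ge(N-1)\epsilon_2\ge(N-1)h/2$. On the least sensitive graphs, the bound used in~\cite{wang} is therefore at least of the order of the square of the true error.

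\section{GCNN Sensitivity}\label{sec:gcnn}
A single-layer GIN~\cite{xu} with ReLU activation $\sigma$ computes
\[
\bX_1=\sigma\big(\sigma(\mathbf S\bX\bW_1+\bB_1)\bW_2+\bB_2\big),
\]
where $\mathbf S=\bA+(1+\varepsilon)\bI$. Let $\hat\bX_1$ be its output on the perturbed graph. For each realization of $\hat\bA$, let $\Gamma$ be the supremum of $\|\hat\bX_1-\bX_1\|_F$ over inputs with $\|\bX\|_F\le1$, weights with $\|\bW_1\|,\|\bW_2\|\le1$, and all biases.

\begin{corollary}[Least sensitivity of GIN]\label{cor:gin}
We have $\min_{\bA}\Ex\,\Gamma=e^\star$. Hence Theorems~\ref{thm:lower} and~\ref{thm:upper} apply to this minimum.
\end{corollary}
\begin{proof}
ReLU is $1$-Lipschitz in the Frobenius norm, so $\Gamma\le\|\bE\|$. For equality, use one feature, equal to a top singular vector of $\bE$, with unit weights and $\bB_2=\mathbf0$. Take $\bB_1$ so large that all preactivations are positive on both graphs.
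\end{proof}

\section{Numerical Values}\label{sec:num}
The following table evaluates~\eqref{eq:kappa}. It involves no simulation.
\begin{center}
\begin{tabular}{lccccc}
\toprule
&$k=1$&$k=2$&$k=3$&$k=4$&$k\to\infty$\\
\midrule
$\eb=1/4$&1.954&1.990&1.998&1.999&2\\
$\eb=1/2$&1.837&1.943&1.977&1.990&2\\
\bottomrule
\end{tabular}
\end{center}
The value $2$ is achieved by an Erd\H os--R\'enyi graph of density $p$. At these noise levels, the best possible design therefore saves less than $9\%$ over a random graph of the balancing density.

\section{Conclusion and Discussion}\label{sec:con}
We have determined the least expected GSO error to leading order when $d\gg\sqrt N$ and when $d=N^{o(1)}$, provided that $Nh\gg(\log N)^4$. Between these ranges, we have proved a staircase bound whose second and fourth steps cannot be raised at any exponent.

The intermediate range is not completely settled. Steps $2$ and $4$ are attained along special sequences of sizes and probabilities only. For $k=3$ and $k\ge5$, we only place the constant in $[\kappa_k(\eb),2]$, an interval of length at most $2\eb^{\,k+1}$. By Theorem~\ref{thm:lower}, attaining these steps requires graphs with the limiting spectrum of a generalized $(k+2)$-gon. No such polygon of order $q>1$ exists~\cite{feit}, and we do not know whether approximate ones do. The transitions at $d\asymp N^{1/k}$ and the normalized GSO also remain open.

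\appendices
\section{Properties of the Constants}\label{app:kappa}
\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The cases $x=0,1$ are immediate, so let $0<x<1$. For $w>\sqrt x\theta_k$, put $\mathbf K=w\bI-\sqrt x\bP\succ0$ and $\bphi_w=s\mathbf K^{-1}\be_0$. This vector is positive by the Neumann series. At a unit vector $\bphi$, the objective in~\eqref{eq:kappa} equals
\[
w+s^2\be_0^\top\mathbf K^{-1}\be_0-(\bphi-\bphi_w)^\top\mathbf K(\bphi-\bphi_w).
\]
As $w$ increases, $\|\bphi_w\|$ decreases continuously from $\infty$ to $0$. Choosing $w$ with $\|\bphi_w\|=1$ proves (i) and the first part of (ii).

The monotonicity in (ii) is empty for $k=1$. For $k=2$, it follows from $w(\phi_0-\phi_2)=s>0$. For $k\ge3$, the vector $(2\bI-\bP)^{-1}\be_0$ has entries $(k+1-j)/(k+2)$ and squared norm
\[
\frac{(k+1)(2k+3)}{6(k+2)}>1.
\]
Since $s\ge\sqrt x$, this forces $w>2\sqrt x$. With $\phi_{k+1}=0$, we get $\phi_{j-1}-\phi_j\ge\phi_j-\phi_{j+1}$ for $1\le j\le k$. Thus $\bphi$ is decreasing.

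For (iii), sum the inequalities $2s\phi_0\le s^2+\phi_0^2$ and $2\sqrt x\phi_{j-1}\phi_j\le x\phi_{j-1}^2+\phi_j^2$ to get $\kappa_k\le2$. Positivity of the unique maximizer gives strict monotonicity in $k$. Finally, with $y=x^{k+1}$, the choice $\phi_j\propto x^{j/2}$ has value
\[
2-2\,\frac{1-x}{1-y}\big(1-\sqrt{1-y}\big)\ge2-2y.\qedhere
\]
\end{proof}

\section{The Edge of the Error Spectrum}\label{app:edge}
\begin{proof}[Proof of Lemma~\ref{lem:edge}]
\textbf{Limit equation.} By~\eqref{eq:decomp},
\begin{equation}\label{eq:flat}
\|\bSig-(1-\eb)\bJ/N\|=O(1/\rho).
\end{equation}
Fix $z$ with $\operatorname{Im}z>0$. Set $\bG=(z\bI-\bY)^{-1}$, $g=\tau(\bG)$ and
\[
\bR=\big((z-(1-\eb)\Ex g)\bI-\bM\big)^{-1}.
\]
Both resolvents have norm at most $1/\operatorname{Im}z$. The resolvent identity gives
\begin{equation}\label{eq:res}
\Ex g-\tau(\bR)=\Ex\tau(\bW\bG\bR)-(1-\eb)\,\Ex g\;\Ex\tau(\bG\bR).
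\end{equation}
Regard $\psi=[\bG\bR]_{vu}$ as a function of $W_{uv}=W_{vu}$. Its second derivative is bounded, and
\[
\psi'=G_{vv}[\bG\bR]_{uu}+G_{vu}[\bG\bR]_{vu}.
\]
Taylor expansion gives $\Ex[W_{uv}\psi]=\Sigma_{uv}(\Ex\psi'+O(1/\rho))$. Sum over $u\ne v$ and divide by $N$. The remainders total $O(1/\rho)$ by~\eqref{eq:flat}. The second term of $\psi'$ contributes $O(\rho^{-2})$, by $\Sigma_{uv}\le\rho^{-2}$ and Cauchy--Schwarz. By~\eqref{eq:flat}, the first contributes $(1-\eb)\Ex[g\,\tau(\bG\bR)]+O(1/\rho)$.

Changing one row and column of $\bY$ is a perturbation of rank at most two, so it changes $g$ by $O(1/N)$. The Efron--Stein inequality, applied to the rows of the upper triangle, gives $\operatorname{Var}g=O(1/N)$. Hence~\eqref{eq:res} tends to zero.

Since $\Ex\tau(\bY^2)$ is bounded, the mean ESD of $\bY$ converges along a subsequence to a law $\nu$. We have shown that
\begin{equation}\label{eq:pastur}
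g_\nu(z)=g_\mu(\omega(z)),\qquad\omega(z)=z-s^2g_\nu(z).
\end{equation}
The variance bound shows that the ESD itself tends to $\nu$ in probability. As $\Ex\|\bY\|\to r$, the law $\nu$ is supported in $[-r,r]$. So is $\mu$, by Jensen's inequality.

\textbf{Continuation to the real axis.} Near any real $y>r$, the function $\omega$ is analytic and real on the real axis, with $\omega'(y)\ge1$. Inverting it locally in~\eqref{eq:pastur} shows that $g_\mu$ extends analytically, with real values, across an interval around $\omega(y)$. By Stieltjes inversion, $\mu$ gives no mass to that interval. Since $\omega(y)\to\infty$ as $y\to\infty$, the support of $\mu$ lies strictly to the left of $\omega(y)$ for every $y>r$.

Thus~\eqref{eq:pastur} holds at $y$. Writing $\omega=\omega(y)$, we obtain
\begin{align*}
y&=\omega+\int\frac{s^2}{\omega-t}\,d\mu\\
&=\int(tf^2+2sf)\,d\mu+\int\frac{((\omega-t)f-s)^2}{\omega-t}\,d\mu.
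\end{align*}
Here $0<\omega-t\le y+r$. Letting $y\downarrow r$ proves the claim with $\omega_+=\lim_{y\downarrow r}\omega(y)$. The other sign follows by considering $-\bY$.
\end{proof}

\section{The Staircase Bound}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:monic}]
Let $\bB=\bA-p(\bJ-\bI)$, so that $\|\bB\|=O(\sqrt d)$ and $\mathrm{tr}\,\bB=0$. For $u\ne v$,
\[
B_{uv}^2=p(1-p)+(1-2p)B_{uv}.
\]
Summing and using $\one^\top\bB\one=O(N\sqrt d)$ gives $\tau(\bT^2)\to1$. This proves the first claim.

Now let $d^k=o(N)$, so that $p\to0$, and let $Q$ have degree $j$ with $1\le j\le k$. By rank-one interlacing, the ESD of $\bA/\sqrt d$ tends to $\mu$. All its eigenvalues are bounded except the largest, which is $O(\sqrt d)$. That eigenvalue contributes $O(d^j/N)=o(1)$ to the normalized trace of a polynomial of degree $2j$. Therefore
\[
\tau\big(Q(\bA/\sqrt d)^2\big)\to\int Q^2d\mu,\qquad\mathrm{tr}\,\bA^{2j}=O(Nd^j).
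\]
If $u$ and $v$ are at distance exactly $j$, the $(u,v)$ entry of $Q(\bA/\sqrt d)$ is $d^{-j/2}[\bA^j]_{uv}$. Since $[\bA^j]_{uv}$ is an integer,
\begin{equation}\label{eq:geo}
\tau\big(Q(\bA/\sqrt d)^2\big)\ge\frac1{Nd^j}\sum_{\mathrm{dist}(u,v)=j}[\bA^j]_{uv}.
\end{equation}
The sum over all pairs is $\one^\top\bA^j\one\sim Nd^j$, because $\|\bA-p\bJ\|=O(\sqrt d)$. Also, $d_v(1-p)^2\le\|\bB\|^2=O(d)$, so only $O(Nd^{j-1})$ pairs are at distance less than $j$. By Cauchy--Schwarz, these pairs contribute $O(Nd^{j-1/2})$. Hence the right side of~\eqref{eq:geo} tends to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Passing to subsequences, it suffices to consider graphs that satisfy the hypotheses of Lemma~\ref{lem:edge}, and to show $r\ge\kappa_k(x)$. If $x=0$, the choice $f=1$ gives $r\ge2$.

Let $x>0$. Then $\bT$ is bounded. Denote its limiting ESD by $\mu$, so that the limiting ESD of $\bM$ is the image of $\mu$ under $t\mapsto-\sqrt x\,t$. If $k\ge2$, then $p\to0$, and so $x\le1/2$.

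By Lemma~\ref{lem:monic}, $\mu$ has orthonormal polynomials $Q_0=1,\dots,Q_k$ with positive leading coefficients. Put
\[
a_j=\int tQ_j^2\,d\mu,\qquad b_j=\int tQ_{j-1}Q_j\,d\mu>0.
\]
The monic orthogonal polynomial of degree $j$ has norm $b_1\cdots b_j$. The same lemma therefore gives $a_0=0$, $b_1=1$, and $b_1\cdots b_j\ge1$ for $j\le k$.

Let $\bphi$ maximize~\eqref{eq:kappa}, put $y_j=\phi_{j-1}\phi_j$, and take
\[
f_\pm=\sum_{j=0}^k(\pm1)^j\phi_jQ_j.
\]
Both functions have norm $1$ and mean $\phi_0$. By the three-term recurrence,
\[
\pm\int tf_\pm^2\,d\mu=\pm\sum_{j=0}^ka_j\phi_j^2+2\sum_{j=1}^kb_jy_j.
\]
Averaging the two inequalities of Lemma~\ref{lem:edge} removes the $a_j$ and gives
\[
r\ge\kappa_k(x)+2\sqrt x\sum_{j=1}^k(b_j-1)y_j.
\]
The sum is zero for $k=1$. For $k\ge2$, set $y_{k+1}=0$ and write it as
\[
\sum_{j=1}^k(b_j-1-\log b_j)y_j+\sum_{j=1}^k(y_j-y_{j+1})\log(b_1\cdots b_j).
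\]
Every term is nonnegative by Lemma~\ref{lem:kappa}(ii). This proves the bound.

\textbf{Equality.} Suppose that $r=\kappa_k(x)$ and $0<x<1$. Then every $b_j$ equals $1$, and the remainders in Lemma~\ref{lem:edge} vanish. Thus $(\omega-\sqrt x\,t)f_+=s$ holds $\mu$-almost everywhere, for some real $\omega$. This equation has degree $k+1$, so $Q_0,\dots,Q_k$ span $L^2(\mu)$. In that basis it reads
\[
\big(\omega\bI-\sqrt x\bP-\sqrt x\operatorname{diag}(a_j)\big)\bphi=s\be_0.
\]
Comparing with Lemma~\ref{lem:kappa}(ii) and using $\phi_j>0$, we find that all $a_j$ are equal, hence zero. Multiplication by $t$ is therefore represented by $\bP$, and $\mu=\mu_k$.
\end{proof}

\section{Upper Bounds on the Error}\label{app:transfer}
\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We may assume $\eb\to x$. Take any sequence of nodes, and any limit $\mu$ of the spectral measures of $\bT$ at those nodes. It is supported in $[-\theta_k,\theta_k]$ and shares its first $2k$ moments with $\mu_k$. Let $t_1,\dots,t_{k-1}$ be the interior atoms of $\mu_k$. The polynomial $(\theta_k^2-t^2)\prod_i(t-t_i)^2$ has degree $2k$, is nonnegative on this interval, and has integral zero. So $\mu$ is carried by the $k+1$ atoms of $\mu_k$, and its moments force $\mu=\mu_k$.

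Fix $w>\sqrt x\theta_k$, and use $\bZ=(w\bI\mp\bM)^{-1}$ in~\eqref{eq:free}. Its norm is bounded. By the preceding paragraph and the symmetry of $\mu_k$,
\[
Z_{vv}\to g_0:=\be_0^\top(w\bI-\sqrt x\bP)^{-1}\be_0
\]
uniformly in $v$. By~\eqref{eq:decomp} and $d_v\sim d$, the row sums of $\bSig$ tend uniformly to $s^2$. With $\circ$ the entrywise product,
\[
\Ex[\bW\bZ\bW]=\operatorname{diag}\Big(\sum_v\Sigma_{uv}Z_{vv}\Big)+\bSig\circ\bZ.
\]
Each absolute row sum of $\bSig\circ\bZ$ is at most $(\sum_v\Sigma_{uv}^2)^{1/2}\|\bZ\|=O(1/\rho)$. Hence $\limsup\Ex\|\bY\|\le w+s^2g_0$, and Lemma~\ref{lem:kappa}(i) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Draw $\bA$ as an Erd\H os--R\'enyi graph of density $p$. The entries of $\bE$ above the diagonal are then independent, with mean $0$ and variance $h$. By~\eqref{eq:free}, the error averaged over $\bA$ is at most $(2+o(1))\rho$. If $d=N^{o(1)}$, Theorem~\ref{thm:lower} applies for every $k$, and $\limsup\eb\le1/2$. Lemma~\ref{lem:kappa}(iii) then gives the matching lower bound.
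\end{proof}

\section{Graphs for the First Step}\label{app:dense}
Here we need nearly regular graphs with $\|\bT\|\to1$. Related extremal graphs are discussed in~\cite{nikiforov}. The construction is auxiliary, and we claim no priority for it. At vanishing density we use the graphs of F\"uredi~\cite{furedi}. At positive density we spread Fourier coefficients by quadratic phases and pack the resulting spectra, ideas familiar from flat polynomials (most recently~\cite{openai}) and from building sets~\cite{davis}. Random rounding is used similarly in~\cite{alexeev}.

For a function $F$ on a finite abelian group, the norm of the matrix $[F(u+v)]$ is the largest value of $|\sum_uF(u)\chi(u)|$ over characters $\chi$. We use this repeatedly.

\begin{lemma}\label{lem:seed}
For every $\delta>0$, each nonempty open subinterval of $(0,1)$ contains a number $p_0$ with the following property. For all large $N$, there is a symmetric $0/1$ matrix $\bA_0$ of order $N_0\ge N$, with $N_0\sim N$ and all row sums $p_0N_0$, such that
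\[
\|\bA_0-p_0\bJ\|^2\le(1+\delta)N_0p_0(1-p_0).
\]
\end{lemma}
\begin{proof}
Replacing $\bA_0$ by $\bJ-\bA_0$ if necessary, we may work inside $(0,1/2)$. Fix a small $\eta>0$. Fourier coefficients below are normalized as averages.

\textbf{A starting function.} On $\F_2^t$, consider the function equal to $-1$ at zero and $1$ elsewhere. Its Fourier coefficients are $1-\gamma$ at zero and $-\gamma$ elsewhere, where $\gamma=2^{1-t}$. Let $f$ be its $n$-fold tensor product, with mean $b=(1-\gamma)^n$. Let $t\to\infty$, and choose $n$ so that $p_0=(1-b)/2$ converges to a point of the given interval. Then $n\gamma=O(1)$.

If the frequency $\chi$ has $j$ nonzero blocks, then $|\hat f(\chi)|=b\gamma^j(1-\gamma)^{-j}$. Round this up to the nearest number of the form $c_\chi=(1+\eta)b\,2^{i_\chi}$ with $i_\chi\in\mathbb Z$. The rounding factor is at most $2$, and it is at most $1+\eta$ when $(1-\gamma)^{-j}\le1+\eta$. Under the probability weights $\hat f(\chi)^2$, the mean of $j$ is at most $2n\gamma=O(1)$. The exceptional frequencies thus have weight $o(1)$. We can therefore fix $t$ and $n$ with
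\[
\sum_{\chi\ne0}c_\chi^2\le(1+\eta)^3(1-b^2).
\]

\textbf{Equalizing the coefficients.} For $\xi\ne0$, put $K_\xi=K-i_\xi$, with $K$ so large that every $K_\xi\ge tn$. Choose a linear map $\iota_\xi:\F_2^{tn}\to\F_{2^{K_\xi}}$ with kernel $\{0,\xi\}$. Let $\mathbf C_\chi$ be the block diagonal binary matrix whose $\xi$th block represents multiplication by $\iota_\xi(\chi)$. It is linear in $\chi$. For $\chi\ne0$, its rank is $r_\chi=\sum_\xi K_\xi-K_\chi$. Hence $\beta=c_\chi2^{-r_\chi}$ does not depend on $\chi$.

Define $C(u,v)\in\F_2^{tn}$ by $\chi\cdot C(u,v)=u^\top\mathbf C_\chi v$. Consider the sign function
\[
F(z,u,v)=f(z+C(u,v))=\sum_\chi\hat f(\chi)(-1)^{\chi\cdot z+u^\top\mathbf C_\chi v}.
\]
A bilinear phase of rank $r$ has exactly $4^r$ nonzero Fourier coefficients, each of modulus $2^{-r}$. This follows by reducing the form to $\sum_{i\le r}u_iv_i$. So $F$ has mean $b$. Its other coefficients have modulus at most $\beta$ and are supported on a set $\Lambda$ whose size $R$ satisfies $R\beta^2=\sum_{\chi\ne0}c_\chi^2$.

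\textbf{Packing the spectra.} For large $a$, form the hypergraph on $\F_2^a\setminus\{0\}$ whose edges are the images of $\Lambda$ under injective linear maps. The group $\mathrm{GL}_a(\F_2)$ acts $2$-transitively on its vertices. It is therefore regular, and the ratio of codegree to degree is $(R-1)/(2^a-2)$. By (F1), for some $a$ there are maps $L_i$, $i\in\mathbb Z_l$, with disjoint images $L_i\Lambda$ and $lR\ge(1-\eta)2^a$.

On $\mathbb Z_l\times\F_2^a$, put $F^*(i,u)=F(L_i^\top u)$. This function has mean $b$. At most one $i$ contributes to any character sum of $F^*-b$, so each such sum has modulus at most $2^a\beta$. Let $\mathbf D$ be the matrix $[(1-F^*(u+v))/2]$ on this group. It has order $V=l2^a$ and row sums $p_0V$, and
\begin{equation}\label{eq:base}
\|\mathbf D-p_0\bJ\|^2\le\frac{4^a\beta^2}{4}\le\frac{(1+\eta)^3}{1-\eta}\,Vp_0(1-p_0).
\end{equation}

\textbf{Reaching all sizes.} Index $\mathbf D$ by $\mathbb Z_V$. For a prime $q\equiv1\pmod V$, let $\mathrm{ind}:\F_q\to\mathbb Z_V$ be a discrete logarithm, with $\mathrm{ind}\,0=0$. On $\F_q^2\times\mathbb Z_V$, define the entry of $\bA_0$ at $(y,z,i),(y',z',i')$ to be
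\[
\mathbf D\big(i+\mathrm{ind}(z+y'),\ i'+\mathrm{ind}(z'+y)\big).
\]
This matrix is symmetric, with row sums $p_0q^2V$. For a real vector $\psi$, define vectors in $\mathbb R^V$ by
\[
\psi_{y,y'}(i)=\sum_z\psi\big(y,z,i-\mathrm{ind}(z+y')\big).
\]
Then
\[
\psi^\top(\bA_0-p_0\bJ)\psi=\sum_{y,y'}\psi_{y,y'}^\top(\mathbf D-p_0\bJ)\psi_{y',y}.
\]
Constant components do not contribute. At each nonzero frequency of $\mathbb Z_V$ and for each $y$, the map defining $\psi_{y,y'}$ has matrix $[\chi(z+y')]$. Here $\chi$ is a nontrivial multiplicative character, extended by $\chi(0)=1$. Gauss sums bound the norm of this matrix by $\sqrt q+1$. Hence
\[
\|\bA_0-p_0\bJ\|\le(\sqrt q+1)^2\|\mathbf D-p_0\bJ\|.
\]
The prime number theorem in progressions provides $q$ with $N\le q^2V\sim N$. For small $\eta$, the claim follows from~\eqref{eq:base}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
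We may assume that $p$ converges. Fix $\delta\in(0,1)$. We first find, for large $N$, a symmetric $0/1$ matrix $\bA_0$ of order $N_0$ and with row sums $p_0N_0$ such that
\[
\frac{N_0}N,\frac{p_0}p\in[1,1+\delta],\quad\|\bA_0-p_0\bJ\|\le(1+\delta)\sqrt{d(1-p)}.
\]
If $\lim p>0$, Lemma~\ref{lem:seed} provides it. If $p\to0$, put $u=1+\delta/2$. Since $pd\to\infty$, (F2) gives a prime $q=tm+1$ with $m\sim1/(up)$ and $t\sim u^3pd$. On $\F_q\times\mathbb Z_m$, join two elements when their sum lies in $\{(a,\mathrm{ind}\,a):a\ne0\}$, with the logarithm taken modulo $m$. Then $N_0=qm\sim uN$ and $p_0=t/q\sim up$. Gauss sums give $\|\bA_0-p_0\bJ\|\le\sqrt q\sim u\sqrt d$.

Now choose $N$ of the indices uniformly, discard loops, and keep each remaining edge independently with probability $p/p_0$. Call the result $\bA$. Since $d\ge\sqrt N$, the hypergeometric and binomial Chernoff bounds give $d_v\sim d$ for all $v$, with probability $1-o(1)$.

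Condition on the chosen indices. The mean of $\bA$ is within $\|\bA_0-p_0\bJ\|+1$ of $p(\bJ-\bI)$. The variances in each row sum to at most $(p_0-p)N_0\le2\delta d$. By~\eqref{eq:free} and Markov's inequality, $\|\bT\|\le1+O(\sqrt\delta)$ with probability at least $1/2$.

Letting $\delta\to0$ slowly gives graphs with $\|\bT\|\le1+o(1)$ and $d_v\sim d$. For $k=1$, the degree condition implies the moment conditions in~\eqref{eq:local}. Proposition~\ref{prop:transfer} and Theorem~\ref{thm:lower} complete the proof.
\end{proof}

\section{Graphs for the Second and Fourth Steps}\label{app:polygon}
We take quotients of large subgraphs of the polarity graphs studied in~\cite{luw}. This lowers $N$ while preserving the degree and the eigenvalue bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Take the polygon in (F3), with $m=k+2$ and $q\to\infty$. The group in (F3) has prime-power order, coprime to the number of absolute points. It therefore fixes an absolute point $o$, and also the line $\ell=\Pi(o)$.

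The group acts on $\ell$ through $\mathrm{PGL}_2(q)$, whose Sylow subgroups in the defining characteristic have order $q$. The kernel of this action thus has order at least $q^{m/2-1}\ge q$. Since $0\le k+1-1/\alpha<1$, the kernel has a subgroup $H$ with
\[
|H|=q^{k+1-1/\alpha+o(1)}=o(q).
\]
This subgroup fixes every point of $\ell$. As it commutes with $\Pi$, it also fixes every line through $o$.

\textbf{The covering graph.} Let $\mathcal G$ have as nodes the $q^{k+1}$ points opposite $o$, with $u$ adjacent to $v$ when $u\in\Pi(v)$. This relation is symmetric, and loops are allowed for now.

The line $\Pi(v)$ is opposite $\ell$. Sending each of its points to the nearest point of $\ell$ is a bijection. A point of $\Pi(v)$ is opposite $o$ exactly when its image differs from $o$. So every node has $q$ neighbors, with distinct images on $\ell$. Since $H$ preserves these images, \emph{the neighbors of a node lie in distinct $H$-orbits}.

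The adjacency matrix of $\mathcal G$ is a principal submatrix of the incidence matrix, symmetrized by $\Pi$. On vectors with zero sum, its norm is therefore at most $\theta_k\sqrt q$. In particular, $\mathcal G$ is connected for large $q$.

The action of $H$ on the nodes is free. Indeed, an element that fixes one node fixes all its neighbors, and hence all nodes. Every element of the polygon lies on a shortest path from $o$ to an opposite point. Such a path is determined by its first line and its endpoint, both of which are fixed. The element is thus the identity.

\textbf{The quotient.} Let $\bA_0$ be the adjacency matrix on the $H$-orbits. It is a symmetric $0/1$ matrix of order $N=q^{k+1}/|H|$, with row sums $q$. Choose $\epsilon_2=\epsilon_1q/(N-q)$. Then
\[
d=q=N^{\alpha+o(1)},\qquad d^k=o(N),\qquad Nh=2\epsilon_1q.
\]
Eigenvectors of $\bA_0$ lift to $\mathcal G$, so $\|\bA_0-p\bJ\|\le\theta_k\sqrt q$. Delete the loops to obtain $\bA$. Then $d_v\sim d$, and $\bT$ is within $o(1)$ of $(\bA_0-p\bJ)/\sqrt q$ in norm.

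\textbf{Local moments.} Let $1\le j\le2k$. We have
\[
[(\bA_0-p\bJ)^j]_{vv}=[\bA_0^j]_{vv}-q^j/N,
\]
and $q^j/N=o(q^{j/2})$. The first term counts walks of length $j$ in $\mathcal G$ from a fixed representative of $v$ to its orbit. Apply $\Pi$ to every second node of such a walk. It becomes a walk in the $q$-regular incidence graph of the points opposite $o$ and the lines opposite $\ell$. This graph has girth at least $2k+4$, and the walk must end in a prescribed set of size $|H|$.

Erasing backtracks leaves a nonbacktracking walk of some length $i\le j$. Each of these arises from $O(q^{(j-i)/2})$ walks. The case $i=0$ occurs for even $j$, and contributes $q^{j/2}(\int t^jd\mu_k+o(1))$ by the Catalan count. There is at most one reduced walk with $i=1$, because neighbors lie in distinct orbits.

For $2\le i\le2k$, note that two vertices are joined by at most one nonbacktracking walk of any given length up to $k+1$. The number of reduced walks is therefore at most
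\[
|H|\,q^{\max(0,\,i-k-1)}=o(q^{i/2}).
\]
All cases with $i\ge1$ thus contribute $o(q^{j/2})$, uniformly in $v$. This proves~\eqref{eq:local}. Proposition~\ref{prop:transfer} and Theorem~\ref{thm:lower} give the result.
\end{proof}

\end{document}
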